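\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\uK}{\underline{\mathcal{K}}}
\newcommand{\risk}{\mathcal{E}^\star}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\ts}{\theta^\star}
\newcommand{\tav}{\tau_{\mathrm{av}}}
\newcommand{\Avg}{\mathtt{Avg}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\allowdisplaybreaks

\title{Achieving Minimax Rates for Heterogeneous Federated Stochastic Approximation under Markovian Sampling}
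\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $M$ agents that observe separate Markov chains and seek the root of the average of their nonlinear operators, using $T$ communication rounds with $H$ observations per agent in each round. The sampled operators are $L$-Lipschitz, and the average operator is $\mu$-strongly monotone with respect to its root only. Zhu, Heath, and Mitra proved that their algorithm \texttt{FedHSA} attains a linear speedup in this setting. With $\kappa=L/\mu$ and mixing time $\tau$, their bound halves the initial error once every $\kappa^2\tau$ rounds, and it contains a term of order $1/T^2$ that we show to be intrinsic to \texttt{FedHSA}. Under the same assumptions, we give an algorithm whose mean-square error from an initial squared distance $d_0$ is of order
\[
e^{-\Theta(T/\cK)}d_0+\frac{\tau\sigma^2}{\mu^2MHT},
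\qquad
\cK=1+\frac{\delta}{\mu}+\kappa\sqrt{\frac{\tau}{H}}+\frac{\kappa^2\tau}{MH},
\]
when $H\gtrsim\tau\log\kappa$ and $HT\gtrsim\tau\log M$. Here $\sigma$ is the noise at the root, and $\delta\le 2L$ measures how much the slopes of the local operators differ. We prove that \emph{no randomized algorithm that uses each observation within its own round does better}, up to universal constants, once $\cK$ exceeds a universal constant. In particular, local steps provably reduce communication even though no operator is assumed to be monotone. Our upper bound also covers short rounds and unequal mixing times.
\end{abstract}

\section{Introduction}
Stochastic approximation (SA)~\cite{RM} finds the root of an operator that can only be evaluated with noise. Stochastic gradient descent, temporal difference learning, and Q-learning all have this form. In reinforcement learning the noise comes from a trajectory, so consecutive evaluations are correlated. Federated SA pools the trajectories of many agents in order to learn faster, and the price of pooling is communication.

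\textbf{The Federated SA Setup.} We work in the framework of Zhu, Heath, and Mitra~\cite{ZHM}. Agent $i\in[M]$ observes a Markov chain $(o_{i,k})_{k\ge0}$ with stationary law $\pi_i$, and can evaluate the noisy operator $G_i(\cdot,o_{i,k}):\R^d\to\R^d$. Its true operator is $\bar G_i=\E_{o\sim\pi_i}[G_i(\cdot,o)]$. The agents talk to a server once every $H$ time-steps, for $T$ rounds, and must solve
\begin{equation}\label{eq:problem}
\boxed{\ \bar G(\ts)=0,\qquad \bar G:=\frac1M\sum_{i=1}^M\bar G_i.\ }
\end{equation}
The noisy operators are $L$-Lipschitz, $\bar G$ is 1-point strongly monotone with constant $\mu$, and $\kappa:=L/\mu$. Let $d_T$ be the mean-square error after $T$ rounds. The main theorem of~\cite{ZHM} states that \texttt{FedHSA}, with effective step-size $\alpha\le\mu/(C\tilde\tau L^2)$ and $T\ge2\tilde\tau$, satisfies
\begin{equation}\label{eq:ZHM}
d_T\le e^{-\mu\alpha T/4}\,\cO(d_0+\tilde\sigma^2)
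+\cO\left(\frac{\tilde\tau\alpha L^2}{\mu MH(1-\tilde\rho)}+\frac{\alpha^2L^4}{\mu^2}\right)\tilde\sigma^2 .
\end{equation}
Here $\tilde\tau$ is the largest mixing time at precision $\alpha^2$, and $\tilde\rho$ is the worst geometric mixing rate. The parameter $\tilde\sigma\ge\max\{1,\norm{\ts}\}$ satisfies $\norm{G_i(\theta,o)}\le L(\norm\theta+\tilde\sigma)$. The authors of~\cite{ZHM} ask how much communication a linear speedup requires, and whether the dependence on the slowest chain can be refined.

\subsection{Motivation and Related Work}
\begin{enumerate}
\item \textbf{Motivation 1: Making Local Steps Useful.} The exponent in~\eqref{eq:ZHM} does not improve with $H$, and its last term forces $T$ to be polynomial in the inverse accuracy $1/\varepsilon$. Logarithmically many rounds are known to suffice with i.i.d.\ data. For affine operators, \texttt{SCAFFLSA} uses $\cO(\kappa^2\log\frac1\varepsilon)$ rounds~\cite{scafflsa}. For strongly monotone operators, minibatch extragradient uses $\cO(\kappa\log\frac1\varepsilon)$ rounds~\cite{BSG}, and the extragradient analysis extends to 1-point monotonicity~\cite{GBGL}. If the local operators are $\delta$-similar, local computation reduces $\kappa$ to $1+\delta/\mu$~\cite{BSRG}. That result uses exact operators and solves a strongly monotone subproblem in each round. Sublinear guarantees for non-monotone problems under similarity appear in~\cite{BTG}.

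\emph{Research Gap:} To our knowledge, no method is known to improve on $\kappa\log\frac1\varepsilon$ rounds by local computation under the assumptions of~\cite{ZHM}.

\item \textbf{Motivation 2: Limits of Intermittent Communication.} Minimax rates with identical agents and i.i.d.\ data are known, up to logarithms, for convex optimization~\cite{WBSS} and for monotone variational inequalities~\cite{NDDG}; see~\cite{DNG} for the affine case and~\cite{NDDG2} for convex minimization with sample reuse. In~\cite{NDDG}, a linear speedup on nonlinear strongly monotone problems takes about $\kappa$ rounds. The oracle there allows one evaluation per sample and does not require $L$-Lipschitz samples. For nonconvex optimization with smooth samples, the rates of~\cite{MS,Patel} scale with $\delta+L/\sqrt H$, while the lower bound of~\cite{Patel} has $L/H$ in place of $L/\sqrt H$.

\emph{Research Gap:} The optimal trade-off between $T$, $H$, and $M$ for~\eqref{eq:problem} is unknown.

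\item \textbf{Motivation 3: The Cost of Correlated Data.} For one agent, the statistical error is linear in the mixing time~\cite{MPWB,BSS}. Federated results with Markovian data include~\cite{KSJM} for contractive operators and~\cite{HENG} for nonconvex optimization. The variance in~\eqref{eq:ZHM} carries the factor $\tilde\tau/(1-\tilde\rho)$, which is typically quadratic in the slowest mixing time.

\emph{Research Gap:} It is unknown how mixing affects the number of rounds that~\eqref{eq:problem} requires.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Rounds sufficient for mean-square error $\varepsilon$ when $H$ may be chosen freely.}
\smallskip
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}
\toprule
Work & Operators & Data & Rounds\\
\midrule
\cite{scafflsa} & affine & i.i.d. & $\cO(\kappa^2\log\frac1\varepsilon)$\\
\cite{BSG} & strongly monotone & i.i.d. & $\cO(\kappa\log\frac1\varepsilon)$\\
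\cite{BSRG} & strongly monotone, each $\bar G_i$ monotone & noiseless & $\cO((1+\delta/\mu)\log\frac1\varepsilon)$\\
\cite{ZHM} & 1-point strongly monotone & Markovian & $\tilde\cO(\kappa^2\tilde\tau+\kappa^2\tilde\sigma/\sqrt\varepsilon)$\\
This work & 1-point strongly monotone & Markovian & $\cO((1+\delta/\mu)\log\frac1\varepsilon)$\\
\bottomrule
\end{tabular}}
\end{table}

\textbf{Key Questions.} \emph{What is the smallest error attainable in~\eqref{eq:problem} with $M$ agents, $T$ rounds, and $H$ observations per round? Can local steps help when the local problems are not monotone?}

\textbf{Contributions.}

$\bullet$ \textbf{Motivation for a New Algorithm.} Proposition~\ref{prop:floor} shows that \texttt{FedHSA} can have error $\Omega(1/T^2)$ however large $M$ and $H$ are. A better analysis therefore cannot remove the last term of~\eqref{eq:ZHM}.

$\bullet$ \textbf{Algorithm and Upper Bound.} We introduce \texttt{FedTEG}, an extragradient method that looks ahead along an entire local trajectory. Theorem~\ref{thm:upper} improves each term of~\eqref{eq:ZHM}. It yields a linear speedup in $\cO((1+\delta/\mu)\log\frac1\varepsilon)$ rounds, without projections.

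$\bullet$ \textbf{Matching Lower Bound.} Theorem~\ref{thm:lower} applies to all randomized algorithms in our protocol. When the mixing times are equal and a round lasts at least $\tau\log_2(2\kappa)$ steps, the two theorems determine the minimax error with no logarithmic gap (Corollary~\ref{cor:minimax}). The terms $\kappa\sqrt{\tau/H}$ and $\kappa^2\tau/(MH)$ are necessary even for identical agents with no noise at the root.

\textbf{More Related Work.} Several of our tools are borrowed. The outer step is the extragradient step~\cite{Korp}. Letting one agent work on a regularized and recentered local problem follows~\cite{BSRG} and mirror-prox sliding~\cite{LO}; single-agent local phases also appear in~\cite{MS,Patel}. Same-sample differences and growing batches come from~\cite{JZ,FGKS}, and were used with burn-in periods for Markovian data in~\cite{LLP}. Replacing a solution point by a distribution of points is the viewpoint of expected variational inequalities~\cite{EVI}. We use the Poisson equation as in~\cite{BMP}. Our lower bounds use zero-chains hidden by random rotations~\cite{CDHS,ACD,WBSS}. The $\delta/\mu$ lower bound is due to~\cite{BSRG} for span-restricted methods, building on~\cite{AS}, and we only transfer it to randomized algorithms. The new ingredients are the trajectory look-ahead with its estimator, and the hard instance of Lemma~\ref{lem:gate}.

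\section{Setting and Motivation}
\subsection{Setting}
All norms are Euclidean. Agent $i$'s chain has kernel $P_i$, a finite state space $\cS$, and an arbitrary initial law. We write $N:=HT$ and $d_0:=\|\theta^{(0)}-\ts\|^2$, where $\theta^{(0)}$ is the starting point. The symbols $c$ and $C$ denote positive universal constants.

\textbf{Working Assumptions.} We use the assumptions of~\cite{ZHM}.

\begin{assumption}[Lipschitzness]\label{as:lip}
For all $i$ and $o$, the map $G_i(\cdot,o)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[1-point strong monotonicity]\label{as:mono}
We have $\bar G(\ts)=0$, and $\ip{\bar G(\theta)}{\theta-\ts}\le-\mu\norm{\theta-\ts}^2$ for all $\theta$.
\end{assumption}
\begin{assumption}\label{as:erg}
Each $P_i$ is irreducible and aperiodic.
\end{assumption}
\begin{assumption}\label{as:ind}
The $M$ chains are mutually independent.
\end{assumption}
Assumption~\ref{as:ind} is worded for pairs of agents in~\cite{ZHM}. We state it in the mutual form, which is used there when conditioning on the joint history.

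\textbf{Problem Parameters.} The following quantities exist for every instance, so they impose no further restriction.

$\circ$ \emph{Mixing times.} Let $\tau_i\ge1$ be an integer such that
\begin{equation}\label{eq:mix}
\max_{s}d_{TV}\big(P_i^k(s,\cdot),\pi_i\big)\le2^{-\lfloor k/\tau_i\rfloor}\qquad\text{for all }k\ge0 .
\end{equation}
Any upper bound on the usual mixing time at precision $1/4$ qualifies~\cite[Section 4.5]{LP}. We number the agents so that $\tau_1=\min_i\tau_i$, and set $\tav=\frac1M\sum_i\tau_i$ and $\tau_{\max}=\max_i\tau_i$.

$\circ$ \emph{Noise at the root.} Let $\sigma_i\ge\max_o\norm{G_i(\ts,o)-\bar G_i(\ts)}$.

$\circ$ \emph{Dissimilarity.} Let $\delta\in[0,2L]$ be such that every $\bar G_i-\bar G$ is $\delta$-Lipschitz. The value $2L$ is always valid. Even $\delta=0$ allows the local roots to be arbitrarily far apart.

\textbf{The Protocol.} Fix any finite $Q\ge3H$. In each round, agent $i$ sees its next $H$ observations. It evaluates $G_i(\theta,o)$ at up to $Q$ adaptively chosen pairs $(\theta,o)$, with $o$ among these observations. The agents may share everything they know at the end of each round. An algorithm is any measurable, possibly randomized, rule of this kind that returns a point $\hat\theta$ after $T$ rounds. The \emph{minimax error} is
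\[
\risk:=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \E\|\hat\theta-\ts\|^2 .
\]
The supremum is over instances, of any dimension and with any finite state space, that have the given parameters and satisfy $d_0\le R^2$. Algorithms may use the parameters and $R$.

\subsection{Motivation for a New Federated SA Algorithm}
In a round of \texttt{FedHSA}, agent $i$ starts from the server's point $\bar\theta$ and performs the updates
\[
\theta_{i,k+1}=\theta_{i,k}+\eta\Big(G_i(\theta_{i,k},o_{i,k})-G_i(\bar\theta,o_{i,0})+\frac1M\sum_{j}G_j(\bar\theta,o_{j,0})\Big),\qquad 0\le k<H,
\]
with observations indexed within the round. In the version covered by~\eqref{eq:ZHM}, the server averages the points $\theta_{i,H}$, and $\alpha=\eta H$. The noise in $o_{i,0}$ is thus repeated throughout the round. A nonlinear operator turns this noise into a bias that averaging over agents does not reduce.

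\begin{proposition}\label{prop:floor}
Let $M\ge4$, $H\ge3$, and $G_i((a,b),o)=(o-a,\,|a|-b)$, where the observations are independent uniform signs. This instance has $\ts=0$, $L=2$, $\mu=1/2$, $\delta=0$, and $\tau_i=\sigma_i=1$. Started at $(0,1)$ with any $\alpha\in(0,1/2]$, \texttt{FedHSA} satisfies, for all $T\ge1$,
\[
d_T\ge\max\left\{\frac{\alpha}{72},\frac1{144\,T}\right\}^2 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:basic}. On this instance, \texttt{FedHSA} needs $T=\Omega(MH)$ rounds to reach the error $\cO(1/(MHT))$.

\section{Proposed Algorithm: \texttt{FedTEG}}
Our method, \texttt{Federated Trajectory ExtraGradient} (\texttt{FedTEG}), is stated in Algorithm~\ref{alg:main}. Its basic time unit $n$ is a whole number of rounds that lets the average chain mix:
\begin{equation}\label{eq:n}
\tau_\star:=\min\Big\{k\ge1:\frac1M\sum_i2^{-\lfloor k/\tau_i\rfloor}\le\frac{2^{-10}}\kappa\Big\},
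\qquad n:=H\lceil\tau_\star/H\rceil .
\end{equation}
Since $\kappa\ge1$, we have $10\tau_1\le\tau_\star\le11\tau_{\max}\log_2(2\kappa)$. If $H\ge\tau_\star$, then $n=H$. The other parameters are
\begin{equation}\label{eq:param}
\lambda=2^{16}\Big(\mu+\delta+L\sqrt{\frac{\tau_1}n}+\frac{L^2\tav}{\mu Mn}\Big),\quad
\eta=\frac1{\lambda n},\quad\gamma=\frac1{12\lambda},\quad
S=\Big\lceil\frac{144\lambda}\mu\Big\rceil,\quad E=\Big\lfloor\frac N{56Sn}\Big\rfloor .
\end{equation}
Given functions $f_i:\cS\to\R^d$, a \emph{measurement} $\Avg_m[f_i]$ takes $n+m$ time-steps. Each agent $i$ skips $n$ observations and averages $f_i$ over the next $m$. The server then broadcasts the mean of the $M$ results.

\begin{algorithm}[t]
\caption{\texttt{FedTEG}}\label{alg:main}
\begin{algorithmic}[1]
\State Set $w\gets\theta^{(0)}$ and let $\lceil T/2\rceil$ rounds pass.
\For{epoch $r=1,\dots,E$}
\State $\hat g\gets\Avg_{m_r}[G_i(w,\cdot)]$, where $m_r=Sn+H\lfloor2^{r-E}T/8\rfloor$. Set $x\gets w$.
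\For{iteration $1,\dots,S$}
\State $g\gets\hat g+\Avg_n[G_i(x,\cdot)-G_i(w,\cdot)]$.
\State Agent $1$ runs the local steps~\eqref{eq:local} on its next $n$ observations.
\State Agent $1$ draws $I$ uniformly from $\{0,\dots,n-1\}$, and the server broadcasts $z_I$.
\State $g'\gets\Avg_n[G_i(x+z_I,\cdot)-G_i(x,\cdot)]$. Agent $1$ also sends $g''$ from~\eqref{eq:corr}.
\State $x\gets x+\gamma(g+g'+g'')$.
\EndFor
\State $w\gets x$.
\EndFor
\State \Return $\hat\theta=w$.
\end{algorithmic}
\end{algorithm}

\textbf{The Core Idea.} Let $g$ estimate $\bar G(x)$ at the server's point $x$. To take steps of size $1/\lambda\gg1/L$, methods for monotone problems look ahead to a solution $z$ of $g+\bar G_1(x+z)-\bar G_1(x)=\lambda z$. Our agent $1$ runs SA on this equation, using its next observations $o_0,\dots,o_{n-1}$:
\begin{equation}\label{eq:local}
\boxed{\ z_0=0,\qquad z_{j+1}=z_j+\eta\big(g+G_1(x+z_j,o_j)-G_1(x,o_j)-\lambda z_j\big).\ }
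\end{equation}
Without monotonicity these iterates need not converge, and we do not require them to. The server instead moves along the mean of $\bar G$ over the whole trajectory. The reason is the identity
\begin{equation}\label{eq:idea}
\Big\langle\frac1n\sum_{j<n}\bar G(x+z_j),\,x-\ts\Big\rangle
=\frac1n\sum_{j<n}\ip{\bar G(x+z_j)}{x+z_j-\ts}-\frac1n\sum_{j<n}\ip{\bar G(x+z_j)}{z_j}.
\end{equation}
Assumption~\ref{as:mono} controls the first sum on the right. The second sum does not involve $\ts$, and the recursion~\eqref{eq:local} bounds it from below whether or not the iterates converge.

Broadcasting the trajectory would cost $n$ vectors, so the agents evaluate one random point $x+z_I$ instead. This choice adds too much variance. Agent $1$ cancels most of it with the correction
\begin{equation}\label{eq:corr}
g''=\frac1n\sum_{k<n}\big(G_1(x+z_{I\oplus k},o_k')-G_1(x+z_I,o_k')\big).
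\end{equation}
Here $\oplus$ is addition modulo $n$, and $o_0',\dots,o_{n-1}'$ are the observations that agent $1$ uses for $g'$.

\textbf{Cost.} All messages are sent at the ends of rounds, and an agent uploads at most two vectors per round. Each observation is used in at most three evaluations. Agent $1$ stores its $n$ local iterates until it has computed $g''$. The tuning uses $L,\mu,\delta$, and the $\tau_i$, but not $d_0$ or the $\sigma_i$.

\section{Main Results and Discussion}
Define
\begin{gather*}
\cK:=\frac nH\Big(1+\frac\delta\mu+\kappa\sqrt{\frac{\tau_1}n}\Big)+\frac{\kappa^2\tav}{MH},\\
\sV:=\frac1{M^2}\sum_i\sigma_i^2\min\Big\{1,\frac{\tau_i}N\Big\},\qquad
\sB_k:=\frac1M\sum_i\sigma_i2^{-k/\tau_i}.
\end{gather*}

\begin{theorem}[\textbf{Main Result}]\label{thm:upper}
Under Assumptions~\ref{as:lip}--\ref{as:ind}, for all $M,H,T\ge1$, \texttt{FedTEG} uses at most $T$ rounds and satisfies
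\[
\E\|\hat\theta-\ts\|^2\le4\exp\Big(-\frac{cT}{\cK}\Big)d_0+\frac{1024\,\sV+171\,\sB_{N/2}^2}{\mu^2}.
\]
\end{theorem}

The term $\sB_{N/2}$ is the cost of starting the chains away from stationarity. If $N\ge2\tau_{\max}\log_2M$, then $2^{-N/\tau_i}\le M^{-1}2^{-N/(2\tau_i)}\le2\tau_i/(MN)$. Jensen's inequality then gives
\begin{equation}\label{eq:stat}
\sV+\sB_{N/2}^2\le\frac{3\Sigma}{MHT},\qquad\Sigma:=\frac1M\sum_i\tau_i\sigma_i^2 .
\end{equation}

\begin{corollary}[\textbf{Linear Speedup}]\label{cor:speedup}
Let $\kappa_\delta=1+\delta/\mu$ and $0<\varepsilon\le d_0$. For a suitable $H$, \texttt{FedTEG} has mean-square error at most $\varepsilon$ after $T=\lceil C\kappa_\delta\log(2d_0/\varepsilon)\rceil$ rounds. The number of observations per agent is
\[
\cO\left(\frac{\Sigma}{\mu^2M\varepsilon}+\tau_{\max}\log M+\Big(\kappa_\delta\tau_\star+\frac{\kappa^2\tau_1}{\kappa_\delta}+\frac{\kappa^2\tav}M\Big)\log\frac{2d_0}\varepsilon\right).
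\]
\end{corollary}

Our lower bound is stated in terms of
\[
\uK:=\frac\delta\mu+\kappa\min\Big\{1,\sqrt{\frac{\tau_1}H}\Big\}+\frac{\kappa^2\tau_1}{MH}.
\]

\begin{theorem}[\textbf{Lower Bound}]\label{thm:lower}
There is a universal constant $C_0\ge1$ for which the following hold.
\begin{enumerate}
\item[(a)] Let $M\ge2$ and $\uK\ge C_0$, and suppose that $H\ge\tau_1$ or $\kappa^2\ge C_0M$. Then $\risk\ge cR^2\exp(-CT/\uK)$, even if every $\sigma_i$ is zero.
\item[(b)] For all values of the parameters, $\risk\ge c\min\{R^2,(\sV+\sB_N^2)/\mu^2\}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[\textbf{Minimax Rate}]\label{cor:minimax}
Let $\tau_i=\tau$ and $\sigma_i=\sigma$ for all $i$. Let $M\ge2$, $\min\{\kappa,\uK\}\ge C_0$, and $HT\ge2\tau\log_2M$. Suppose that $H\ge\tau\log_2(2\kappa)$ or $M\le\kappa/\log_2(2\kappa)$. Then
\[
\boxed{\ \risk\asymp\min\left\{R^2,\ R^2\exp\Big(-\Theta\Big(\frac T{\uK}\Big)\Big)+\frac{\tau\sigma^2}{\mu^2MHT}\right\},\ }
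\]
where $\asymp$ and $\Theta$ hide only universal constants.
\end{corollary}

Theorem~\ref{thm:upper} and Corollary~\ref{cor:speedup} are proved in Appendix~\ref{app:upper}, and the other two results in Appendix~\ref{app:lower}.

\textbf{Discussion.}

$\bullet$ \emph{Comparison with~\eqref{eq:ZHM}.} We may always take $\tau_i\le\tilde\tau$, $\sigma_i\le4L\tilde\sigma$, and $\delta=2L$. With these values $\cK=\cO(\kappa^2\tilde\tau)$ for every $H$, and $\cK=\cO(\kappa)$ for large $H$. The variance term loses the factor $1/(1-\tilde\rho)$ and all logarithms. The $\alpha^2$ term disappears, and $\sB_{N/2}$ decays exponentially in $HT$. The noise terms no longer involve $\norm\ts$ or the residuals $\bar G_i(\ts)$, so they vanish when the operators are exact.

$\bullet$ \emph{What Local Steps Buy.} With equal mixing times and $H\ge\tau_\star$, put $\kappa_H=\kappa\sqrt{\tau/H}$. Then $\cK=1+\delta/\mu+\kappa_H+\kappa_H^2/M$. Local steps divide the condition number by the square root of the number of mixing times in a round, until $\delta/\mu$ takes over. More agents shorten the transient only up to $M\approx\kappa_H$. Beyond that they reduce only the variance.

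$\bullet$ \emph{The Two Questions of~\cite{ZHM}.} For $\delta/\mu\ge C_0$ and small $\varepsilon$, a linear speedup takes $\Theta((\delta/\mu)\log(R^2/\varepsilon))$ rounds, whatever the mixing times and $M\ge2$ are. The optimal variance depends on the average of $\tau_i\sigma_i^2$, rather than on the slowest chain.

$\bullet$ \emph{Scope.} Theorem~\ref{thm:upper} holds for all parameters. We do not claim that its exponent is optimal when $\uK<C_0$, when the mixing times are very unequal, or when both $H<\tau\log_2(2\kappa)$ and $M>\kappa/\log_2(2\kappa)$. Theorem~\ref{thm:lower}(a) uses high-dimensional instances, and it does not cover methods that replay observations from earlier rounds. The constants are not optimized.

\section{Challenges and Proof Sketch}
$\bullet$ The local problem has no usable solution to measure distances from. Every local error must instead be bounded by the size of the trajectory itself.

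$\bullet$ Markovian noise biases the local steps. If this bias were multiplied by $\norm{x-\ts}$, it would have to be compared with $\mu$, and we would lose the term $\kappa\sqrt{\tau/H}$.

$\bullet$ The usual stochastic zero-chain reveals a coordinate with probability $p$ and rescales it by $1/p$~\cite{ACD,WBSS}. If each sample must be $L$-Lipschitz, the mean coupling is only $pL$. With $p\approx1/H$ this gives $\kappa/H$, whereas we need $\kappa/\sqrt H$.

\textbf{Proof Sketch.} Let $W=\norm{z_n}^2+\frac1n\sum_{j<n}\norm{z_j}^2$. Up to the error in $g$, Lemma~\ref{lem:traj} shows that the last sum in~\eqref{eq:idea} is at least $\lambda W/3$ in expectation, and that the mean direction has squared norm $\cO(\lambda^2W)$. A server step of size $1/(12\lambda)$ therefore gains a multiple of $W$. The correction $g''$ has mean exactly zero, so the local bias never meets $x-\ts$, and its variance is absorbed by this gain (Lemma~\ref{lem:est}). Each iteration then contracts the error by $1-\Omega(\mu/\lambda)$ (Lemma~\ref{lem:step}). Noise at the root enters only through $\hat g$, which all agents estimate together.

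For the lower bound, we replace each coordinate of a skew-symmetric chain by a block of $K$ coordinates. An observation reveals one coordinate of a block. This gives a mean coupling of order $L/\sqrt K$. A gate hides the next block until more than half of the current block is known, and the gate preserves Assumption~\ref{as:mono}. With $K\approx H/\tau$, no agent can finish a block within a round. With $K\approx\kappa^2$, all agents together need about $\kappa^2\tau/(MH)$ rounds per block.

\section{Conclusion}
We determined the minimax error of heterogeneous federated SA with Markovian data in the regime of Corollary~\ref{cor:minimax}, and improved the guarantee of~\cite{ZHM} for all parameters. Three questions remain.
\begin{enumerate}
\item What is the optimal exponent when rounds are shorter than the mixing time and agents are numerous, or when the mixing times are very unequal?
\item How much can be gained by replaying observations from earlier rounds?
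\item Can the same rates be reached with $\cO(d)$ memory, and without knowing $\delta$ or the $\tau_i$?
\end{enumerate}

\appendix
\section{Basic Results}\label{app:basic}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:floor}}]
We have $\ip{\bar G(\theta)}{\theta}=-a^2-b^2+|a|b\le-\frac12\norm\theta^2$, and each sample is $\sqrt3$-Lipschitz. This gives the stated parameters. Note that $(1-\eta)^k\ge1-\alpha\ge\frac12$ for $k\le H$.

Fix a round and let $\bar o=\frac1M\sum_jo_{j,0}$. The updates are
\[
a_{i,k+1}=(1-\eta)a_{i,k}+\eta(o_{i,k}-o_{i,0}+\bar o),\qquad b_{i,k+1}=(1-\eta)b_{i,k}+\eta|a_{i,k}| .
\]
For $2\le k<H$, put $p_k=1-(1-\eta)^{k-1}\ge\max\{\eta,\eta(k-1)/2\}$. Then $a_{i,k}=A-s_ko_{i,0}$, where $A$ is independent of $o_{i,0}$ and
\[
s_k=\Big(1-\frac1M\Big)p_k-\frac{\eta(1-\eta)^{k-1}}M\ge\Big(1-\frac2M\Big)p_k\ge\frac{\eta(k-1)}4 .
\]
Since $o_{i,0}$ is a uniform sign, $\E|a_{i,k}|\ge s_k$. The second coordinate $\bar b^{(t)}\ge0$ of the server's point therefore satisfies
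\[
\E\bar b^{(t+1)}\ge(1-\alpha)\E\bar b^{(t)}+\frac{\eta^2(H-1)(H-2)}{16}\ge(1-\alpha)\E\bar b^{(t)}+\frac{\alpha^2}{72}.
\]
As $\bar b^{(0)}=1$, induction gives $\E\bar b^{(T)}\ge\max\{\alpha/72,1-\alpha T\}$. This is at least $1/2$ if $\alpha\le1/(2T)$, and at least $1/(144T)$ otherwise. Finally, $d_T\ge(\E\bar b^{(T)})^2$.
\end{proof}

The next lemma is standard; compare~\cite[Lemma 1]{BSS}. Write $\norm f_\infty=\max_o\norm{f(o)}$.

\begin{lemma}\label{lem:chain}
Let $(o_k)$ be a chain with kernel $P_i$ and any initial law. Let $f,f_0,f_1,\ldots:\cS\to\R^d$ have mean zero under $\pi_i$. Then
\[
\|P_i^kf\|_\infty\le2\cdot2^{-\lfloor k/\tau_i\rfloor}\norm f_\infty,\qquad
\E\Big\|\sum_{k<m}f_k(o_k)\Big\|^2\le\min\{m,8\tau_i\}\sum_{k<m}\norm{f_k}_\infty^2 .
\]
\end{lemma}
\begin{proof}
The first bound follows from~\eqref{eq:mix}. For $j\le k$, it gives
\[
\E\ip{f_j(o_j)}{f_k(o_k)}=\E\langle f_j(o_j),P_i^{k-j}f_k(o_j)\rangle\le\big(\norm{f_j}_\infty^2+\norm{f_k}_\infty^2\big)2^{-\lfloor(k-j)/\tau_i\rfloor}.
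\]
Summing over all ordered pairs and using $\sum_{k\ge0}2^{-\lfloor k/\tau_i\rfloor}=2\tau_i$ gives the factor $8\tau_i$. The factor $m$ follows from Cauchy--Schwarz.
\end{proof}

From now on, $c_0:=2^{-16}$ and $\beta:=\mu/256$. By~\eqref{eq:n} and~\eqref{eq:param},
\begin{equation}\label{eq:small}
\max\Big\{\mu,\ \delta,\ L\sqrt{\frac{\tau_1}n},\ \frac{L^2\tav}{\mu Mn}\Big\}\le c_0\lambda,\qquad n\ge10\tau_1 .
\end{equation}
The \emph{history} at a given moment consists of all observations and all indices $I$ drawn so far. Given the history, the chains continue as independent Markov chains.

\begin{lemma}\label{lem:measure}
Condition on the history at the start of a measurement, and let $x,y$ be determined by it. Let $\zeta=\Avg_m[G_i(x,\cdot)-G_i(y,\cdot)]-(\bar G(x)-\bar G(y))$. Then $\norm{\E\zeta}\le\beta\norm{x-y}$, and
\[
\E\norm\zeta^2\le
\begin{cases}
33c_0\mu\lambda\norm{x-y}^2&\text{if }m=n,\\
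2c_0\mu^2\norm{x-y}^2&\text{if }m\ge Sn.
\end{cases}
\]
\end{lemma}
\begin{proof}
We have $\zeta=\frac1M\sum_i\zeta_i$ with independent $\zeta_i$. Each $\zeta_i$ is a time average of a $\pi_i$-centered function bounded by $2L\norm{x-y}$. Since $n\ge\tau_\star$ observations are skipped, Lemma~\ref{lem:chain} and~\eqref{eq:n} give
\[
\norm{\E\zeta}\le\frac{4L}M\sum_i2^{-\lfloor n/\tau_i\rfloor}\norm{x-y}\le\beta\norm{x-y}.
\]
By independence and Lemma~\ref{lem:chain},
\[
\E\norm\zeta^2\le\frac1{M^2}\sum_i\E\norm{\zeta_i}^2+\norm{\E\zeta}^2\le\Big(\frac{32L^2\tav}{Mm}+c_0\mu^2\Big)\norm{x-y}^2 .
\]
Both cases follow from~\eqref{eq:small} and $S\ge144\lambda/\mu$.
\end{proof}

\section{Analysis of \texttt{FedTEG} under Markovian Sampling}\label{app:upper}
Fix one iteration. Sums over $j$ and $k$ run from $0$ to $n-1$ unless stated otherwise. Define
\begin{gather*}
u_j=g+\bar G(x+z_j)-\bar G(x),\qquad u=\frac1n\sum_ju_j,\qquad Z=\frac1n\sum_j\norm{z_j}^2,\qquad W=Z+\norm{z_n}^2,\\
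f(z,o)=G_1(x+z,o)-G_1(x,o)-\bar G_1(x+z)+\bar G_1(x),\\
h(z)=(\bar G_1-\bar G)(x+z)-(\bar G_1-\bar G)(x).
\end{gather*}
The function $f$ is $\pi_1$-centered and $2L$-Lipschitz in $z$, and $h$ is $\delta$-Lipschitz. Both vanish at $z=0$.

\subsection{Bounding the Local Trajectory}
\begin{lemma}\label{lem:traj}
Conditionally on the history before the local steps,
\[
\E\Big[\frac1n\sum_j\ip{u_j}{z_j}\Big]\ge\frac\lambda3\E W,\qquad\E\norm u^2\le\frac94\lambda^2\,\E W .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: pathwise bounds.} Put
\begin{equation}\label{eq:v}
v_j:=g+G_1(x+z_j,o_j)-G_1(x,o_j)=u_j+h(z_j)+f(z_j,o_j).
\end{equation}
Let $\Delta_j=z_{j+1}-z_j=\eta(v_j-\lambda z_j)$ and $\rho=1+L/\lambda$. The increments have mean $z_n/n$, and $\norm{\Delta_j-\eta g}\le\rho\norm{z_j}/n$. The mean minimizes the sum of squared deviations, so
\begin{equation}\label{eq:incr}
\sum_j\norm{\Delta_j}^2\le\frac{\norm{z_n}^2}n+\sum_j\norm{\Delta_j-\eta g}^2\le\frac{\rho^2W}n\le\frac W4 .
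\end{equation}
The last step uses $\rho/\sqrt n\le1/\sqrt{10}+c_0$, which follows from~\eqref{eq:small}. From $\norm{z_n}^2=\sum_j(2\ip{\Delta_j}{z_j}+\norm{\Delta_j}^2)$ and $z_n=\sum_j\Delta_j$, we obtain
\begin{align}
\frac1n\sum_j\ip{v_j}{z_j}&=\frac\lambda2\Big(\norm{z_n}^2+2Z-\sum_j\norm{\Delta_j}^2\Big)\ge\frac{3\lambda}8W,\label{eq:energy}\\
\Big\|\frac1n\sum_jv_j\Big\|&=\lambda\Big\|z_n+\frac1n\sum_jz_j\Big\|\le\lambda\sqrt{2W}.\label{eq:mean}
\end{align}

\emph{Step 2: the Poisson equation.} Let $\psi(z,\cdot)=\sum_{k=0}^\infty P_1^kf(z,\cdot)$, so that $\psi-P_1\psi=f$ and $\psi(0,\cdot)=0$. By Lemma~\ref{lem:chain}, $\psi$ is $\Lambda$-Lipschitz in $z$ with $\Lambda=8L\tau_1$. Let $o_n$ be the observation that follows $o_{n-1}$. Then
\begin{equation}\label{eq:poisson}
f(z_j,o_j)=\psi(z_j,o_j)-\psi(z_j,o_{j+1})+Y_j,\qquad Y_j:=\psi(z_j,o_{j+1})-(P_1\psi)(z_j,o_j),
\end{equation}
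and $\E[Y_j\mid o_0,\dots,o_j]=0$. For any function $\varphi$ with $\varphi(0,\cdot)=0$, summation by parts gives
\begin{align*}
\cT[\varphi]&:=\frac1n\sum_j\big(\varphi(z_j,o_j)-\varphi(z_j,o_{j+1})\big)\\
&\phantom{:}=-\frac{\varphi(z_n,o_n)}n+\frac1n\sum_j\big(\varphi(z_{j+1},o_{j+1})-\varphi(z_j,o_{j+1})\big).
\end{align*}
By~\eqref{eq:incr} and Cauchy--Schwarz, $\sum_j\norm{\Delta_j}\le\rho\sqrt W$ and $\sum_j\norm{\Delta_j}(\norm{z_j}+\norm{z_{j+1}})\le2\rho W$. The Lipschitz bound on $\psi$ now yields
\begin{equation}\label{eq:parts}
\norm{\cT[\psi]}\le\chi\sqrt W,\qquad\big|\cT[\ip\psi z]\big|\le\chi W,\qquad\big|\cT[\norm\psi^2]\big|\le\Lambda\chi W,
\end{equation}
where, by~\eqref{eq:small},
\[
\chi:=\frac{\Lambda(1+2\rho)}n=\frac{24L\tau_1}n+\frac{16L^2\tau_1}{\lambda n}\le25c_0\lambda .
\]

\emph{Step 3: the first claim.} Since $\E\ip{Y_j}{z_j}=0$, \eqref{eq:poisson} and~\eqref{eq:parts} give $|\E\frac1n\sum_j\ip{f(z_j,o_j)}{z_j}|\le\chi\E W$. Also $|\frac1n\sum_j\ip{h(z_j)}{z_j}|\le\delta W$. By~\eqref{eq:v} and~\eqref{eq:energy}, the expectation in the first claim is at least $(\frac38-26c_0)\lambda\E W\ge\frac\lambda3\E W$.

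\emph{Step 4: the second claim.} Since $P_1\psi=\psi-f$,
\begin{align*}
\E\norm{Y_j}^2&=\E\big[\norm{\psi(z_j,o_{j+1})}^2-\norm{\psi(z_j,o_j)-f(z_j,o_j)}^2\big]\\
&\le\E\big[\norm{\psi(z_j,o_{j+1})}^2-\norm{\psi(z_j,o_j)}^2+4L\Lambda\norm{z_j}^2\big].
\end{align*}
The $Y_j$ are orthogonal. Using~\eqref{eq:parts}, $\Lambda/n\le\chi$, and $4L\Lambda/n\le32c_0^2\lambda^2$, we get
\[
\E\Big\|\frac1n\sum_jY_j\Big\|^2\le(\chi^2+32c_0^2\lambda^2)\E W\le(26c_0\lambda)^2\E W .
\]
By~\eqref{eq:v} and~\eqref{eq:poisson}, $u=\frac1n\sum_j(v_j-h(z_j)-Y_j)-\cT[\psi]$. Minkowski's inequality with~\eqref{eq:mean} gives $(\E\norm u^2)^{1/2}\le(\sqrt2+52c_0)\lambda\sqrt{\E W}\le\frac32\lambda\sqrt{\E W}$.
\end{proof}

\subsection{Bounding the Server Step}
The server's direction is an accurate estimate of $u$.

\begin{lemma}\label{lem:est}
Let $\nu=g+g'+g''-u$. Conditionally on the history just before $I$ is drawn, $\norm{\E\nu}\le\beta\sqrt W$ and $\E\norm\nu^2\le\lambda^2W/4$.
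\end{lemma}
\begin{proof}
Let $\zeta'=g'-(\bar G(x+z_I)-\bar G(x))$, so that $\nu=\zeta'+(u_I-u)+g''$. Clearly $\E u_I=u$. The index $I$ is independent of the chains, and $I\oplus k$ is uniform for each $k$. Hence $\E g''=0$. Lemma~\ref{lem:measure}, applied conditionally on $I$, gives $\norm{\E\nu}\le\beta\E\norm{z_I}\le\beta\sqrt W$.

For the second moment, we rewrite
\[
\nu=\zeta'+\Big(\frac1n\sum_jh(z_j)-h(z_I)\Big)+\frac1n\sum_k\big(f(z_{I\oplus k},o_k')-f(z_I,o_k')\big).
\]
By Lemma~\ref{lem:measure}, the first term has second moment at most $33c_0\mu\lambda Z\le(6c_0\lambda)^2Z$. The second has second moment at most $\E\norm{h(z_I)}^2\le(c_0\lambda)^2Z$. For the third, Lemma~\ref{lem:chain}, applied conditionally on $I$, gives the bound
\[
\frac{32L^2\tau_1}n\cdot\frac1{n^2}\sum_{j,k}\norm{z_j-z_k}^2\le\frac{64L^2\tau_1}nZ\le(8c_0\lambda)^2Z .
\]
Thus $\E\norm\nu^2\le(15c_0\lambda)^2W\le\lambda^2W/4$.
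\end{proof}

\begin{lemma}\label{lem:step}
Let $\xi=\hat g-\bar G(w)$, and let $x^+$ be the result of an iteration started at $x$. Conditionally on the history before this iteration,
\[
\E\norm{x^+-\ts}^2\le\Big(1-\frac{\gamma\mu}4\Big)\norm{x-\ts}^2+\frac{\gamma\mu}4\Big(\frac{\norm{w-\ts}^2}{16}+\frac{4\norm\xi^2}{\mu^2}\Big).
\]
\end{lemma}
\begin{proof}
Let $e=x-\ts$. We have $g=\bar G(x)+\xi+\zeta$, where $\zeta$ is the error of the iteration's first measurement. Hence $u_j=\bar G(x+z_j)+\xi+\zeta$. Assumption~\ref{as:mono}, Young's inequality, and $\norm{e+z_j}^2\ge\frac12\norm e^2-\norm{z_j}^2$ give
\[
\ip{u_j}{e+z_j}\le-\frac\mu4\norm e^2+\frac{\norm\xi^2}{2\mu}+\ip\zeta e+\frac3\lambda\norm\zeta^2+\Big(\frac\mu2+\frac\lambda{12}\Big)\norm{z_j}^2 .
\]
Lemma~\ref{lem:measure} gives $\E\ip\zeta e\le\frac\beta2(\norm e^2+\norm{x-w}^2)$. Since $99c_0\mu\le\beta/2$, it also gives $\frac3\lambda\E\norm\zeta^2\le\frac\beta2\norm{x-w}^2$. We average over $j$ and apply Lemma~\ref{lem:traj} to obtain
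\[
\E\ip ue\le-\Big(\frac\mu4-\frac\beta2\Big)\norm e^2+\frac{\norm\xi^2}{2\mu}+\beta\norm{x-w}^2+\Big(\frac\mu2-\frac\lambda4\Big)\E W .
\]
Lemmas~\ref{lem:traj} and~\ref{lem:est} also give
\[
\E\ip\nu e\le\frac\beta2\big(\norm e^2+\E W\big),\qquad\frac\gamma2\E\norm{u+\nu}^2\le2\gamma\lambda^2\E W=\frac\lambda6\E W .
\]
In the sum of these three bounds, the coefficient of $\E W$ is $\frac{\mu+\beta}2-\frac\lambda{12}<0$. Now $x^+=x+\gamma(u+\nu)$ and $\norm{x-w}^2\le2\norm e^2+2\norm{w-\ts}^2$. Therefore
\[
\frac{\E\norm{x^+-\ts}^2-\norm e^2}{2\gamma}\le-\Big(\frac\mu4-3\beta\Big)\norm e^2+2\beta\norm{w-\ts}^2+\frac{\norm\xi^2}{2\mu}.
\]
The lemma follows from $\frac\mu4-3\beta\ge\frac\mu8$ and $2\beta=\frac\mu{128}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
We first check the time budget. There is nothing to check if $E=0$, so let $E\ge1$, which implies $T\ge56$. An iteration takes $5n$ time-steps. Epoch $r$ thus takes $n+m_r+5Sn\le7Sn+2^{r-E}N/8$ time-steps, and all epochs together take at most $3N/8$. The initial wait takes at most $5N/8$.

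Let $\mathsf d_r$ be the value of $\E\norm{w-\ts}^2$ after epoch $r$, with $\mathsf d_0=d_0$. Since $(1-\gamma\mu/4)^S\le e^{-3}\le1/16$, iterating Lemma~\ref{lem:step} gives
\[
\mathsf d_r\le\tfrac18\mathsf d_{r-1}+4\mu^{-2}\,\E\norm\xi^2 .
\]
Write $\xi=\xi^\star+\xi'$, where $\xi^\star=\Avg_{m_r}[G_i(\ts,\cdot)-\bar G_i(\ts)]$ is computed from the same observations as $\hat g$. Lemma~\ref{lem:measure} for the pair $(w,\ts)$ gives $\E\norm{\xi'}^2\le2c_0\mu^2\mathsf d_{r-1}$.

The vector $\xi^\star$ is a mean of $M$ independent time averages. Their common window is deterministic, starts after time $N/2$, and has length $m_r\ge2^{r-E}N/8$. By Lemma~\ref{lem:chain},
\[
\E\norm{\xi^\star}^2\le\frac1{M^2}\sum_i\sigma_i^2\min\Big\{1,\frac{8\tau_i}{m_r}\Big\}+\Big(\frac4M\sum_i\sigma_i2^{-N/(2\tau_i)}\Big)^2\le64\cdot2^{E-r}\sV+16\sB_{N/2}^2 .
\]
Consequently $\mathsf d_r\le\frac14\mathsf d_{r-1}+\mu^{-2}(512\cdot2^{E-r}\sV+128\sB_{N/2}^2)$, and
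\[
\mathsf d_E\le4^{-E}d_0+\mu^{-2}\big(1024\sV+171\sB_{N/2}^2\big).
\]
This also holds for $E=0$. Finally, $Sn/H\le145\lambda n/(\mu H)=145\cdot2^{16}\cK$, so $4^{-E}\le4e^{-cT/\cK}$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:speedup}}]
Let $H$ be the least integer such that
\[
H\ge\tau_\star+\frac{\kappa^2\tau_1}{\kappa_\delta^2}+\frac{\kappa^2\tav}{M\kappa_\delta},\qquad HT\ge\frac{C\Sigma}{\mu^2M\varepsilon}+2\tau_{\max}\log_2M .
\]
Then $n=H$ and $\cK\le3\kappa_\delta$. For large $C$, Theorem~\ref{thm:upper} and~\eqref{eq:stat} bound the error by $\varepsilon$, and $HT$ has the stated order.
\end{proof}

\section{Analysis of the Lower Bounds}\label{app:lower}
By translation we take $\theta^{(0)}=0$. For $a\in\R$ and $r\ge0$, define
\[
\phi(a,r)=\operatorname{sign}(a)\min\{|a|,(2r-|a|)_+\}.
\]
This function equals $a$ if $|a|\le r$ and vanishes if $|a|\ge2r$. Moreover,
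\begin{equation}\label{eq:phi}
|\phi(a,r)|\le r,\qquad a\,\phi(a,r)\le r^2,\qquad|\phi(a,r)-\phi(a',r')|\le|a-a'|+2|r-r'| .
\end{equation}

\subsection{Reduction to Supports}
The next lemma converts a statement about supports into a bound for all randomized algorithms. We write $x_J$ for the vector $x$ with its coordinates outside $J$ set to zero.

\begin{lemma}\label{lem:hide}
Fix chains that satisfy Assumptions~\ref{as:erg}--\ref{as:ind} and~\eqref{eq:mix}. Let $F_i:\R^D\times\cS\to\R^D$ have stationary means $\bar F_i$, with average $\bar F$. Let $x^\star\in\R^D$ have no zero coordinate, and let $J\subsetneq[D]$. Suppose the following.
\begin{enumerate}
\item[(i)] Each $F_i(\cdot,o)$ is $L_0$-Lipschitz with $2\mu+3L_0\le L$, and each $\bar F_i-\bar F$ is $(\delta/3)$-Lipschitz.
\item[(ii)] $F_i(x^\star,o)$ does not depend on $o$, $\bar F(x^\star)=2\mu x^\star$, and $\ip{\bar F(x)-\bar F(x^\star)}{x-x^\star}\le0$ for all $x$.
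\item[(iii)] There are sets $J_{i,t}\subseteq J$ for $t\in[T]$, determined by the paths of the chains, such that $J_{i',t-1}\subseteq J_{i,t}$ for all $i,i'$ and $t\ge2$. If agent $i$ observes $o$ in round $t$ and $x$ is supported in $J_{i,t}$, then $F_i(x,o)$ is supported in $J_{i,t}$.
\end{enumerate}
Then $\risk\ge\frac18R^2\norm{x^\star_{J^c}}^2/\norm{x^\star}^2$, even if every $\sigma_i$ is zero.
\end{lemma}
\begin{proof}
Replacing $F_i(x,o)$ by $aF_i(x/a,o)$ and $x^\star$ by $ax^\star$ for some $a>0$, we may assume $\norm{x^\star}=R$. Let $s=\min_k|x_k^\star|$ and $\omega=s/(8R\kappa)\le1/8$. For $U\in\R^{d\times D}$ with orthonormal columns $U_k$, define $\ts=Ux^\star$ and
\[
X(\theta)_k=\ip{U_k}\theta-\phi\Big(\ip{U_k}\theta,\frac{\omega\norm\theta}{\sqrt D}\Big),\qquad G_i(\theta,o)=-2\mu\theta+UF_i(X(\theta),o).
\]

\emph{Step 1: the instance is valid.} By~\eqref{eq:phi}, $X$ is Lipschitz with constant $2+2\omega\le3$, and $\|X(\theta)-U^\top\theta\|\le\omega\norm\theta$. Condition (i) thus gives the parameters $L$ and $\delta$.

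If $\norm{\theta-\ts}\le s/2$, then $|\ip{U_k}\theta|\ge s/2\ge2\omega\norm\theta$ for all $k$, so $X(\theta)=U^\top\theta$. Otherwise $\norm\theta\le(3R/s)\norm{\theta-\ts}$. In both cases
\[
\|X(\theta)-U^\top\theta\|\le\norm{\theta-\ts}/\kappa .
\]
In particular $X(\ts)=x^\star$, so $\ts$ is a root and the noise vanishes there. Using (ii) at the point $U^\top\theta$,
\begin{align*}
\ip{\bar G(\theta)}{\theta-\ts}&=-2\mu\norm{\theta-\ts}^2+\langle\bar F(X(\theta))-\bar F(x^\star),U^\top\theta-x^\star\rangle\\
&\le(-2\mu+L_0/\kappa)\norm{\theta-\ts}^2\le-\mu\norm{\theta-\ts}^2 .
\end{align*}

\emph{Step 2: the coordinates stay hidden.} Draw $U$ uniformly at random. Condition on the paths of the chains and on the algorithm's random seed, which are independent of $U$. Consider a \emph{censored run}, in which a query $(\theta,o)$ of agent $i$ in round $t$ receives the answer
\[
-2\mu\theta+UF_i\big(X(\theta)_{J_{i,t}},o\big).
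\]
By (iii), this answer is a function of the query and of $(U_k)_{k\in J_{i,t}}$. The sets are nested across rounds. By induction, each query of agent $i$ in round $t$ of the censored run is a function of $(U_k)_{k\in J_{i,t}}$. Similarly, the output is a function of $(U_k)_{k\in J}$.

Let $\theta$ be one of these at most $MTQ+1$ points, and let $k$ lie outside the corresponding set. Given the columns in that set, $U_k$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. By Markov's inequality, the event $|\ip{U_k}\theta|>\omega\norm\theta/\sqrt D$ has probability at most $D/(\omega^2(d-D))$. Take $d\ge D+2(MTQ+1)D^2/\omega^2$. Then with probability at least $1/2$ none of these events occurs.

In that case $X(\theta)=X(\theta)_{J_{i,t}}$ at every query, so the censored run coincides with the true run. The output satisfies $\|(U^\top\hat\theta)_{J^c}\|\le\omega\|\hat\theta\|$, and hence
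\[
\norm{x^\star_{J^c}}\le\|\hat\theta-\ts\|+\omega\|\hat\theta\|\le\tfrac98\|\hat\theta-\ts\|+\tfrac s8 .
\]
Since $s\le\norm{x^\star_{J^c}}$, we get $\|\hat\theta-\ts\|\ge\frac12\norm{x^\star_{J^c}}$. The mean-square error averaged over $U$ is at least $\frac18\norm{x^\star_{J^c}}^2$, so the same bound holds for some fixed $U$.
\end{proof}

\subsection{The Hard Instances}
We start from a skew-symmetric chain. Let $\ell\ge4\mu$ and $q=\sqrt{1-2\mu/\ell}$. Given an integer $p\ge1$, choose $B>p$ with $q^{2(B-p)}\le1/2$. For $z\in\R^B$, use the conventions $z_0=1$ and $z_{B+1}=qz_B$, and define
\[
A(z)_b=q(z_{b-1}-z_{b+1}),\qquad z_b^\star=q^b,\qquad b\in[B].
\]
The affine map $A$ is $3$-Lipschitz. Direct substitution and a telescoping sum give
\begin{equation}\label{eq:A}
\ell A(z^\star)=2\mu z^\star,\qquad\ip{A(z)-A(z^\star)}{z-z^\star}=-q^2(z_B-z_B^\star)^2\le0 .
\end{equation}
Since $q^2\ge e^{-4\mu/\ell}$, the coordinates $b>p$ carry a fraction at least $\frac12q^{2p}\ge\frac12e^{-4\mu p/\ell}$ of $\norm{z^\star}^2$. In each instance below, $x^\star$ has $B$ blocks with norms $q^b$, and $J$ consists of the first $p$ blocks. Lemma~\ref{lem:hide} then gives
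\begin{equation}\label{eq:tail}
\risk\ge\frac{R^2}{16}\exp\Big(-\frac{4\mu p}\ell\Big).
\end{equation}

\textbf{The gated chain.} Let $x=(x_1,\dots,x_B)$ with $x_b\in\R^K$. Let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis of $\R^K$, and let $v=K^{-1/2}\sum_j\mathbf e_j$. For $b\in[B]$, set $x_b^\star=q^bv$ and
\begin{gather*}
z_b=\ip{x_b}v,\qquad r_b=\norm{x_b-z_bv},\qquad\phi_b=\phi(qz_b-z_{b+1},r_b),\\
a_b=z_b+A(z)_b-\phi_{b-1}+q\phi_b,
\end{gather*}
where $\phi_0:=0$. Note that $\phi_B=0$. For a \emph{label} $j\in[K]$, define
\begin{equation}\label{eq:F}
F(x,j)_b=\ell\Big[-x_b+a_b\sqrt K\,\mathbf e_j-(2-q^2)(z_b-r_b)_+\big(\sqrt K\,\mathbf e_j-v\big)\Big].
\end{equation}
The terms $\phi_b$ are the gates, and the last term of~\eqref{eq:F} removes the noise at $x^\star$. Let $\bar F$ be the mean of $F(\cdot,j)$ over a uniform label. For $\Omega\subseteq[K]$, let $J(b,\Omega)$ consist of blocks $1,\dots,b-1$ together with the coordinates $\Omega$ of block $b$.

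\begin{lemma}\label{lem:gate}
Each $F(\cdot,j)$ is $17\ell\sqrt K$-Lipschitz, and $F$ satisfies condition (ii) of Lemma~\ref{lem:hide}. If $b<B$, $|\Omega|\le K/2$, $j\in\Omega$, and $x$ is supported in $J(b,\Omega)$, then $F(x,j)$ is supported in $J(b,\Omega)$.
\end{lemma}
\begin{proof}
\emph{Lipschitz constant.} The vectors $(z_b)_{b\in[B]}$ and $(r_b)_{b\in[B]}$ are $1$-Lipschitz functions of $x$. By~\eqref{eq:phi}, $(\phi_b)$ is $4$-Lipschitz. Hence $(a_b)$ is $12$-Lipschitz. The vector $((2-q^2)(z_b-r_b)_+)_b$ is $4$-Lipschitz, and $\|\sqrt K\mathbf e_j-v\|\le\sqrt K$. The total is at most $\ell(1+16\sqrt K)$.

\emph{Condition (ii).} At $x^\star$ we have $r_b=\phi_b=0$ and $a_b=(2-q^2)q^b$. So $F(x^\star,j)_b=\ell(1-q^2)q^bv=2\mu x_b^\star$ for every $j$. Since $\sqrt K\mathbf e_j$ has mean $v$,
\[
\bar F(x)_b=\ell\big[-(x_b-z_bv)+(A(z)_b-\phi_{b-1}+q\phi_b)v\big].
\]
Let $y=z-z^\star$, and observe that $qy_b-y_{b+1}=qz_b-z_{b+1}$. Then
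\[
\frac1\ell\ip{\bar F(x)-\bar F(x^\star)}{x-x^\star}=-\sum_{b=1}^Br_b^2+\ip{A(z)-A(z^\star)}y+\sum_{b=1}^{B-1}\phi_b\,(qz_b-z_{b+1})\le0,
\]
by~\eqref{eq:A} and the middle inequality in~\eqref{eq:phi}.

\emph{Supports.} Cauchy--Schwarz gives $z_b^2\le\frac{|\Omega|}K\norm{x_b}^2\le\frac12(z_b^2+r_b^2)$, so $|z_b|\le r_b$. All later blocks of $x$ vanish. Hence $\phi_b=qz_b$, and $\phi_{b'}=0$ for $b'>b$. It follows that $a_{b+1}=qz_b-\phi_b=0$ and $a_{b'}=0$ for $b'>b+1$. Also $(z_{b'}-r_{b'})_+=0$ for $b'\ge b$. Thus $F(x,j)_{b'}=0$ for $b'>b$, and $F(x,j)_b=\ell(-x_b+a_b\sqrt K\mathbf e_j)$ is supported in $\Omega$.
\end{proof}

We also need a Markov chain that releases labels slowly on every path.

\begin{lemma}\label{lem:labels}
For all integers $K,\tau\ge1$, there is a finite, irreducible, aperiodic chain that satisfies~\eqref{eq:mix} with parameter $\tau$ and whose states carry labels in $[K]$. The stationary label is uniform, and any $k$ consecutive states carry at most $2+66k/\tau$ distinct labels.
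\end{lemma}
\begin{proof}
If $\tau\le66$, use independent uniform labels. Otherwise let $m=\lfloor\tau/33\rfloor\ge\tau/66$. A state is a pair $(j,a)$ with label $j$ and counter $a\in\{0,\dots,m-1\}$. At every step we toss a coin with heads probability $1/(2m)$. If $a>0$, the counter decreases by one and the coin is ignored. If $a=0$, the chain stays put on tails, and on heads it jumps to $(j',m-1)$ with $j'$ uniform.

This chain is irreducible and aperiodic, and its stationary label is uniform by symmetry. Jumps are at least $m$ steps apart, which bounds the number of labels.

Consider the event that exactly one of the first $3m$ coins is heads, and that its index lies in $\{m+1,\dots,2m\}$. Its probability is $\frac12(1-\frac1{2m})^{3m-1}\ge\frac1{16}$. On this event the state at time $3m$ is $(j',0)$ with $j'$ uniform, whatever the initial state. By coupling, the distance to stationarity at time $k$ is at most $(15/16)^{\lfloor k/(3m)\rfloor}$. Since $(15/16)^{11}<1/2$ and $33m\le\tau$, this implies~\eqref{eq:mix}.
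\end{proof}

\subsection{Proofs of the Lower Bounds}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}(a)}]
Let $\cK_1,\cK_2,\cK_3$ be the three terms of $\uK$, in order. The largest is at least $\uK/3\ge C_0/3$. We take $C_0$ large and treat each possibility.

\emph{Case 1: $\cK_1$ is the largest.} Let $\ell=\delta/60$, so that $4\mu\le\ell\le L/30$. Take $p=T$, $D=B$, $x^\star=z^\star$, and chains with one state. Split the agents into two groups by the parity of $i$. Let $F_i(z)$ keep the coordinates $b\equiv i\pmod2$ of $\ell A(z)$, multiplied by $M$ over the size of agent $i$'s group, and set the other coordinates to zero. The multiplier is at most $3$.

Then $\bar F=\ell A$, each $F_i$ is $9\ell$-Lipschitz, and each $F_i-\bar F$ is $12\ell$-Lipschitz. This gives (i), and~\eqref{eq:A} gives (ii). If $z$ is supported in $[t]$ with $0\le t\le T$, then $A(z)$ is supported in $[t+1]$. So (iii) holds with $J_{i,t}=[t]$ when $t\equiv i\pmod 2$, and $J_{i,t}=[t-1]$ otherwise. By~\eqref{eq:tail}, $\risk\ge\frac1{16}R^2e^{-240T/\cK_1}$.

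In the other two cases, every agent uses the operator~\eqref{eq:F} and an independent copy of the chain of Lemma~\ref{lem:labels} with $\tau=\tau_1\le\tau_i$. By Lemma~\ref{lem:gate}, conditions (i) and (ii) hold as soon as $\ell\ge4\mu$ and $52\ell\sqrt K\le L$.

\emph{Case 2: $\cK_2$ is the largest.} Let $K=\lceil4+132H/\tau_1\rceil\le144\max\{1,H/\tau_1\}$ and $\ell=\mu\cK_2/624$. Then $52\ell\sqrt K\le L$ and $\ell\ge4\mu$. The set $\Omega_{i,t}$ of labels that agent $i$ sees in round $t$ has at most $K/2$ elements. By Lemma~\ref{lem:gate}, (iii) holds with $J_{i,t}=J(t,\Omega_{i,t})$ and $p=T$. By~\eqref{eq:tail}, $\risk\ge\frac1{16}R^2e^{-2496T/\cK_2}$.

\emph{Case 3: $\cK_3$ is the largest.} If $H\ge\tau_1$, then $\kappa^2/M\ge\cK_3$. Thus $\kappa^2/M\ge C_0/3$ under either hypothesis of the theorem. Let
\[
\ell=4\mu,\qquad K=\lfloor(\kappa/208)^2\rfloor,\qquad P=\Big\lfloor\frac{K\tau_1}{264MH}\Big\rfloor .
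\]
Then $52\ell\sqrt K\le L$. For large $C_0$ we also have $K\ge8M$ and $P\ge\max\{1,c\cK_3\}$. Divide the rounds into periods of $P$ rounds, and let $\Omega_b$ be the set of labels seen by any agent in period $b$. Then
\[
|\Omega_b|\le M(2+66PH/\tau_1)\le K/2 .
\]
So (iii) holds with $J_{i,t}=J(b,\Omega_b)$ for $b=\lceil t/P\rceil$, and $p=\lceil T/P\rceil$. By~\eqref{eq:tail}, $\risk\ge\frac1{16}R^2e^{-1-T/P}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}(b)}]
We use two classical two-point arguments in dimension one. In both, $\bar G_i-\bar G$ is constant. We may assume that some $\sigma_i$ is positive.

\emph{The term $\sV$.} Let $G_i(\theta,o)=-\mu\theta+\sigma_io/2$ with $o\in\{-1,1\}$. Put
\[
w_i=\min\Big\{1,\frac{\tau_i}N\Big\},\qquad s=\min\Big\{1,\frac{8\mu R}{\sqrt{\sV}}\Big\},\qquad a_i=\frac{s\sigma_iw_i}{4M\sqrt{\sV}} .
\]
Then $\sum_ia_i^2/w_i\le1/16$, and in particular $a_i\le1/4$. Under hypothesis $\pm$, agent $i$'s state is drawn with mean $\pm a_i$ at time $0$, and is redrawn from the same law with probability $1/\tau_i$ at each later step. Condition~\eqref{eq:mix} holds because $(1-1/\tau_i)^k\le2^{-k/\tau_i}$. The noise at the root is at most $\sigma_i$. The roots are $\pm r$, where $r=\min\{R,\sqrt{\sV}/(8\mu)\}$.

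Reveal the redraw times and all drawn values. Agent $i$ makes at most $1+N/\tau_i\le2/w_i$ draws in expectation. Each draw contributes $a_i\log\frac{1+a_i}{1-a_i}\le4a_i^2$ to the Kullback--Leibler divergence between the hypotheses. The total is at most $1/2$, so Pinsker's inequality bounds the total variation distance by $1/2$. Since $(\hat\theta-r)^2+(\hat\theta+r)^2\ge2r^2$, one hypothesis has mean-square error at least $r^2/2$.

\emph{The term $\sB_N$.} Let each chain start at $0$ in $\{0,\dots,N\}$. From state $k$, agent $i$ moves to $\min\{k+1,N\}$ with probability $2^{-1/\tau_i}$, and to $0$ otherwise. Coupling the returns to $0$ proves~\eqref{eq:mix}, and $\pi_i(N)=2^{-N/\tau_i}$. Let
\[
G_i(\theta,o)=-\mu\theta\pm s\sigma_i\mathbf 1\{o=N\},\qquad s=\min\{1,\mu R/\sB_N\}.
\]
The noise at the root is at most $\sigma_i$, and the roots are $\pm\min\{R,\sB_N/\mu\}$. State $N$ is not visited at times $0,\dots,N-1$, so the output has the same law under both signs. Hence $\risk\ge\min\{R^2,\sB_N^2/\mu^2\}$. The larger of the two bounds proves the claim.
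\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:minimax}}]
Let $\Gamma=\log_2(2\kappa)\ge1$, so that $n\le H+11\tau\Gamma$. If $H\ge\tau\Gamma$, then $H\le n\le12H$, and hence $\cK\le12(1+\uK)\le24\uK$. Otherwise $M\le\kappa/\Gamma$ and $n\le12\tau\Gamma$. Since $1+\delta/\mu+\kappa\sqrt{\tau/n}\le4\kappa$, we then have
\[
\cK\le\frac{48\kappa\tau\Gamma}H+\frac{\kappa^2\tau}{MH}\le49\uK,\qquad\kappa^2\ge\kappa M\ge C_0M .
\]
In both cases $\cK=\cO(\uK)$ and Theorem~\ref{thm:lower}(a) applies. Because $N\ge\tau$, we have $\sV=\tau\sigma^2/(MHT)$. The lower bound follows from the two parts of Theorem~\ref{thm:lower}. The upper bound follows from Theorem~\ref{thm:upper} and~\eqref{eq:stat}, by returning $\theta^{(0)}$ whenever that bound exceeds $R^2$.
\end{proof}

\end{document}
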